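# Why Does Distributional Robustness Preserve the Ranking of Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust supervised learning judges a classifier by its worst error rate over an $f$-divergence ball around the training distribution. The main theorem of Hu, Niu, Sato and Sugiyama (2018) says that this criterion ranks classifiers exactly as the ordinary error rate does, until it saturates at 1. We prove the whole theorem, for the population and the empirical risks, with a single Jensen step. The idea is to make the better classifier err at random until its error rate matches that of the worse one, and then to transfer any reweighting from the first to the second. No worst-case distribution is computed, and no duality is used. We also show that the companion theorem on surrogate losses is false as stated, and we prove corrected versions by similar averaging arguments.

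## 1 Introduction

A classifier is often used on data whose distribution differs from the one it was trained on. Distributionally robust supervised learning (DRSL) prepares for this by letting an adversary choose the test distribution, commonly from an $f$-divergence ball around the training distribution (Ben-Tal et al., 2013).

Hu et al. (2018, Theorem 1) found that, under the 0-1 loss, this adversary does not change which classifiers are preferred. Their proof reduces the adversary's problem to two variables, describes the optimum according to which constraints are active, and compares two optima through further cases and an interpolation calculation.

In this paper, we compare the two classifiers directly. One formula turns any admissible attack on the better classifier into an admissible attack, at least as damaging, on the worse one. This gives the theorem at full strength (Theorem 1). The entire proof is Appendix A, and its only outside ingredient is Jensen's inequality. The other appendices concern surrogate losses (Proposition 1 and Theorem 2) and are not needed for it.

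**Related work:** The worst-case probability of an event is known to depend only on its nominal probability (Jiang & Guan, 2016). Aigner-Horev et al. (2026, Section 2.1) give a short proof of this reduction by averaging the density ratio over the event and its complement, as Hu et al. do.

The shortest complete route to Theorem 1 that we know of is the one underlying the analysis of Cauchois et al. (2020). It has three steps:

1. Make the reduction above.
2. Use joint convexity of the $f$-divergence to show that the worst-case accuracy is a convex function of the nominal accuracy.
3. Deduce that this function increases strictly where it is positive.

Our observation is that the computation in step 1 already proves the theorem, if the averages are taken with suitable fractional weights. Steps 2 and 3, and the scalar optimization problem they analyze, then disappear.

Zhai et al. (2021) give a direct proof for conditional value-at-risk (CVaR), where a closed formula is available. Holland (2024) treats criteria written as an infimum over dual variables, an approach that reaches $f$-divergence balls through a strong duality theorem.

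Our ingredients have precedents. The Jensen step is the data-processing inequality for a channel with two outputs (Csiszár, 1967). That randomized errors cost no more than deterministic errors of the same frequency is shown for CVaR by Zhai et al. (2021, Proposition 2). It is an instance of the consistency of risk measures with the convex order (Bäuerle & Müller, 2006). We do not invoke any of these results.

## 2 Review of Ordinary and Adversarial Risks

Let $p$ be any probability distribution on $\mathcal X\times\mathcal Y$, and write $\mathbb E$ for expectation under $p$. Let $g_\theta$ be a measurable prediction function and $\ell$ a nonnegative loss.

**Population risks:** Fix $\delta\ge0$ and a convex function $f:[0,\infty)\to(-\infty,\infty]$ with $f(1)=0$. The adversary chooses a density ratio, or *weight*, from

$$
\mathcal U_f=\{r\ge0 \;:\; \mathbb E[r]=1,\ \mathbb E[f(r)]\le\delta\}.
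$$

The expectation $\mathbb E[f(r)]$ is well defined because $f$ lies above an affine function. The set contains $r\equiv1$. The ordinary and adversarial risks are

$$
\mathcal R(\theta)=\mathbb E[\ell(g_\theta(x),y)],\qquad
\mathcal R_{\rm adv}(\theta)=\sup_{r\in\mathcal U_f}\mathbb E[r(x,y)\,\ell(g_\theta(x),y)].
$$

Following Hu et al., we call the minimization of $\mathcal R_{\rm adv}$ *adversarial risk minimization* (ARM). If some $r^*$ attains the supremum, we call it a *worst-case weight* and write $q^*=r^*p$. Weights that agree $p$-almost surely are identified.

**Empirical risks:** Given data $(x_1,y_1),\dots,(x_N,y_N)$, the risks $\widehat{\mathcal R}$ and $\widehat{\mathcal R}_{\rm adv}$ are defined by the same formulas. Here $\mathbb E$ is the uniform average over the indices $1,\dots,N$, and a weight is a vector $(r_1,\dots,r_N)$.

## 3 Analysis of the Adversarial Risk in Classification

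**Classification setting:** The *score* of label $y$ at $x$ is the coordinate $g_y(x)$ in multi-class classification, and $y\,g(x)$ when $\mathcal Y=\{+1,-1\}$. The prediction is a label of top score, with a fixed rule for ties. The 0-1 loss is the indicator of a wrong prediction. A *Bayes label* at $x$ is a maximizer of $p(y|x)$.

**The 0-1 loss case:** The main theorem is the following.

**Theorem 1** (Hu et al., 2018, Theorem 1). *Under the 0-1 loss, any two parameters $\theta_1,\theta_2$ have the following properties. When $\mathcal R_{\rm adv}(\theta_1)<1$,*

$$
\mathcal R_{\rm adv}(\theta_1)<\mathcal R_{\rm adv}(\theta_2)\iff\mathcal R(\theta_1)<\mathcal R(\theta_2).\tag{1}
$$

*When $\mathcal R_{\rm adv}(\theta_1)=1$,*

$$
\mathcal R(\theta_1)\le\mathcal R(\theta_2)\implies\mathcal R_{\rm adv}(\theta_2)=1.\tag{2}
$$

*Both statements remain true with $\widehat{\mathcal R}$ and $\widehat{\mathcal R}_{\rm adv}$ in place of $\mathcal R$ and $\mathcal R_{\rm adv}$.*

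The proof is in Appendix A. To see the idea, let $\theta_1$ be the better classifier, and force it to err with probability $t$, independently of the data. Under every test distribution, its error rate $e$ becomes $e+t(1-e)$. Choose $t$ so that its error rate under $p$ equals that of $\theta_2$. The adversary can exploit the deterministic errors of $\theta_2$ at least as well as these partly random ones. The term $t(1-e)$ accounts for both the strict inequality in (1) and the saturation in (2).

**Remark 1.** The argument needs no smoothness, strict convexity or growth condition on $f$, and it does not need a worst-case weight to exist. The weight it builds depends on whether $\theta_2$ errs. An adversary restricted to weights that are constant on prescribed groups generally cannot use such a weight. This is consistent with the observation of Hu et al. that their structural variant of DRSL escapes the theorem.

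**The surrogate loss case:** Now let $g$ range over all measurable functions, and write $\mathcal R_{\rm adv}(g)$ for its adversarial risk. Call a loss *symmetric* if it is margin-based, $\ell(\widehat y,y)=\phi(y\widehat y)$, or invariant under permutations of the classes.

A margin-based loss is *calibrated* if, for every $\eta\ne1/2$, restricting to $\alpha(2\eta-1)\le0$ strictly raises the infimum of $\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$. In the multi-class case, the analogous restriction is to scores whose prediction is not a most probable label. We use two standard facts.

- A convex margin-based loss is calibrated exactly when $\phi'(0)$ exists and is negative (Bartlett et al., 2006).
- For a calibrated loss and any distribution, a minimizer of the risk over all measurable functions almost surely predicts a most probable label (Bartlett et al., 2006; Tewari & Bartlett, 2007).

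Theorem 2 of Hu et al. makes two claims for differentiable $f$ and symmetric calibrated losses. The first is that every solution of ARM predicts a Bayes label $q^*$-almost surely. The second is that some solution does so $p$-almost surely. Neither claim holds in this generality.

**Proposition 1.** *Let $x$ be uniform on $[0,1]$, and let $y$ be independent of $x$ with $p(y=+1)=3/5$, so that the Bayes label is always $+1$. Take $f(r)=(r-1)^2$ and $\delta=2/3$.*

*(a) For some calibrated margin-based loss, ARM has solutions, each has a unique worst-case weight, and each predicts $-1$ almost surely.*

*(b) For the logistic loss, the only solution of ARM is $g=0$ almost surely.*

The proof is in Appendix B. Part (a) shows that a further assumption on the loss is necessary. Part (b) shows that ties must be allowed: it also holds with the labels exchanged, so no fixed rule for ties is Bayes optimal in both cases.

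Call a loss *aligned* if a label of top score always has the least loss. The logistic, hinge, exponential and softmax cross-entropy losses are all symmetric, calibrated and aligned.

**Theorem 2.** *The following hold for every $f$ and $\delta$ as in Section 2.*

*(a) Let the loss be symmetric and aligned. If ARM has a solution, then it has one that gives a Bayes label a top score at every $x$.*

*(b) Let the loss be convex, calibrated and margin-based. Then every solution of ARM gives a Bayes label a top score $p$-almost surely.*

*(c) Let the loss be calibrated and aligned. Suppose that $g$ has finite adversarial risk, has a unique worst-case weight $r^*$, and minimizes the risk under $q^*$. Then $g$ predicts a Bayes label $q^*$-almost surely.*

The proof is in Appendix C. In part (c), minimizing the risk under $q^*$ is a hypothesis. The original proof attributes this property to Danskin's theorem, but it fails in Proposition 1(a).

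**Remark 2.** Theorem 3 of Hu et al. concerns scalar outputs and a differentiable loss. It states that a stationary point $\theta^*$ of $\widehat{\mathcal R}_{\rm adv}$ is also stationary for the empirical risk of some *steeper* loss. This means a loss with derivative $H(\ell)\,\partial\ell/\partial\widehat y$, where $H$ is nonnegative, nondecreasing and nonconstant.

As worded, the statement is immediate. If $M$ is the largest training loss at $\theta^*$, then $\frac12(\ell-M)_+^2$ is steeper, and its empirical risk attains the minimum value zero at $\theta^*$. The more informative choice of $H$, which interpolates the worst-case weights, comes from a short exchange argument in their paper that we do not try to improve.

## 4 Conclusion

We showed that the monotonic relationship between the ordinary and adversarial 0-1 risks follows from one explicit transfer of weights, checked by Jensen's inequality. For surrogate losses, calibration and symmetry alone do not make ARM Bayes optimal. Similar transfers of weights recover the intended conclusions under the hypotheses of Theorem 2, with ties allowed where necessary.

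## A Proof of Theorem 1

Let $L_1,L_2$ be the 0-1 losses of $\theta_1,\theta_2$, and suppose that $\mathcal R(\theta_1)\le\mathcal R(\theta_2)=b$. Choose $t\in[0,1]$ so that $h=(1-t)L_1+t$ has mean $b$. Given $r\in\mathcal U_f$, define

$$
s=\frac{\mathbb E[hr]}{b}\,L_2+\frac{\mathbb E[(1-h)r]}{1-b}\,(1-L_2).
$$

(If $b\in\{0,1\}$, then $h=L_2=b$ almost surely, and the term with zero denominator is omitted here and below.)

Then $s\ge0$ and $\mathbb E[s]=\mathbb E[r]=1$. Jensen's inequality for the probability densities $h/b$ and $(1-h)/(1-b)$ gives

$$
\begin{aligned}
\mathbb E[f(s)]&=b\,f\!\left(\frac{\mathbb E[hr]}{b}\right)+(1-b)\,f\!\left(\frac{\mathbb E[(1-h)r]}{1-b}\right)\\
&\le\mathbb E[h f(r)]+\mathbb E[(1-h)f(r)]\le\delta .
\end{aligned}
$$

So $s\in\mathcal U_f$, and $\mathcal R_{\rm adv}(\theta_2)\ge\mathbb E[sL_2]=\mathbb E[hr]=(1-t)\mathbb E[rL_1]+t$. Taking the supremum over $r$,

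$$
\mathcal R_{\rm adv}(\theta_2)\ \ge\ \mathcal R_{\rm adv}(\theta_1)+t\,\bigl(1-\mathcal R_{\rm adv}(\theta_1)\bigr).\tag{3}
$$

Since $\mathcal R_{\rm adv}\le1$, we have shown that $\mathcal R(\theta_1)\le\mathcal R(\theta_2)$ implies $\mathcal R_{\rm adv}(\theta_1)\le\mathcal R_{\rm adv}(\theta_2)$. This gives (2). Its contrapositive, with the indices exchanged, gives "$\Rightarrow$" in (1). If $\mathcal R(\theta_1)<\mathcal R(\theta_2)$, then $t>0$, so (3) gives "$\Leftarrow$" in (1).

The argument holds on any probability space. The uniform distribution on $\{1,\dots,N\}$ gives the empirical statement. $\square$

## B Proof of Proposition 1

**(a)** Define

$$
\phi(\alpha)=\begin{cases}4,&\alpha<-1,\\ 2,&-1\le\alpha<0,\\ 3,&0\le\alpha\le1,\\ 0,&\alpha>1.\end{cases}
$$

For $\eta>1/2$, the conditional risk $\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ is at least $2$ when $\alpha\le0$, and it equals $4(1-\eta)<2$ at $\alpha=2$. The case $\eta<1/2$ is symmetric, so $\phi$ is calibrated.

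Consider the weights $r^-=(1/3,\,2)$ and $r^+=(5/3,\,0)$ on the labels $(+1,-1)$. Both have mean $1$ and satisfy $\mathbb E[(r-1)^2]=2/3$. The adversary may therefore choose between them separately at each $x$. They produce the label probabilities $(1/5,4/5)$ and $(1,0)$, respectively. Against a given $g$, choose as follows.

| Value of $g(x)$ | Weight | Reweighted conditional loss |
|---|---|---|
| $g(x)<-1$ | $r^+$ | $4$ |
| $-1\le g(x)<0$ | $r^-$ | $14/5$ |
| $0\le g(x)\le1$ | $r^+$ | $3$ |
| $g(x)>1$ | $r^-$ | $16/5$ |

Hence $\mathcal R_{\rm adv}(g)>14/5$ unless $-1\le g<0$ almost surely. In that remaining case the loss is $L=2+\mathbf 1\{y=-1\}$. For $r\in\mathcal U_f$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[rL]=\mathbb E[L]+\operatorname{Cov}(r,L)\le\frac{12}{5}+\sqrt{\frac23\cdot\frac6{25}}=\frac{14}{5},
$$

with equality only for $r=r^-$. So these functions $g$ are exactly the solutions, and each has the unique worst-case weight $r^-$.

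**(b)** The weight $(5/6,\,5/4)$ makes the two labels equally likely and has divergence $1/24\le\delta$. For the logistic loss $\phi$, it follows that

$$
\mathcal R_{\rm adv}(g)\ge\tfrac12\,\mathbb E[\phi(g(x))+\phi(-g(x))]\ge\phi(0)=\mathcal R_{\rm adv}(0).
$$

By strict convexity, the second inequality is strict unless $g=0$ almost surely. $\square$

## C Proof of Theorem 2

In parts (a) and (c), let $j=j(x)$ be the first Bayes label and let $k=k(x)$ be the prediction of $g$. We abbreviate $p_y=p(y|x)$, $r_y=r(x,y)$ and $\ell_y=\ell(g(x),y)$. Thus $p_j\ge p_k$, and $\ell_j\ge\ell_k$ because the loss is aligned. Exchanging the scores of these two labels and moving weight between them are devices from the original proof of Hu et al.

**(a)** Obtain $g'$ from a solution $g$ by exchanging the scores of $j$ and $k$ at each $x$. By symmetry, this exchanges $\ell_j$ and $\ell_k$ and preserves the other losses. Given $r\in\mathcal U_f$, let $s$ agree with $r$, except that wherever $j\ne k$,

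$$
s_k=r_j,\qquad s_j=\frac{p_k}{p_j}\,r_k+\Bigl(1-\frac{p_k}{p_j}\Bigr)r_j .
$$

Then $p_js_j+p_ks_k=p_jr_j+p_kr_k$. By convexity, $p_jf(s_j)+p_kf(s_k)\le p_jf(r_j)+p_kf(r_k)$, with the convention $0\cdot\infty=0$. So $s\in\mathcal U_f$. Moreover,

$$
(p_js_j\ell_j+p_ks_k\ell_k)-(p_jr_j\ell_k+p_kr_k\ell_j)=(p_j-p_k)\,r_j\,(\ell_j-\ell_k)\ge0 .
$$

The loss of $g$ weighted by $s$ is therefore at least the loss of $g'$ weighted by $r$. Hence $\mathcal R_{\rm adv}(g')\le\mathcal R_{\rm adv}(g)$, and $g'$ is the required solution.

**(b)** Let $g$ be a solution with loss $L$. Put $\eta(x)=p(+1|x)$ and $c=\phi(0)=\mathcal R_{\rm adv}(0)$. Suppose that the event $S=\{(2\eta(x)-1)g(x)<0\}$ has probability $\sigma>0$. On $S$, convexity and $\phi'(0)<0$ give

$$
\mathbb E[L\mid x]\ge c+\phi'(0)\,(2\eta(x)-1)\,g(x)>c .
$$

So $d=\mathbb E[L\mid S]$ exceeds $c$. It is finite because $\mathbb E[L]\le\mathcal R_{\rm adv}(g)\le c$. Put $t=\sigma(1-c/d)\in(0,\sigma]$. Let $g_0$ equal $0$ on $S$ and $g$ elsewhere, and let $L_0$ be its loss.

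Given $r\in\mathcal U_f$, put $u=\mathbb E[r\mid S]$ and

$$
s=\begin{cases}t/\sigma+(1-t/\sigma)\,u&\text{on }S,\\ (1-t)\,r+t\,u&\text{on }S^c.\end{cases}
$$

Then $s\ge0$ and $\mathbb E[s]=t+(\sigma-t)u+(1-t)(1-\sigma u)+t(1-\sigma)u=1$. Convexity, $f(1)=0$ and Jensen's inequality give

$$
\mathbb E[f(s)]\le(1-t)\bigl(\mathbb E[f(r)\mathbf 1_{S^c}]+\sigma f(u)\bigr)\le(1-t)\,\mathbb E[f(r)]\le\delta .
$$

So $s\in\mathcal U_f$. Since $(\sigma-t)d=\sigma c$,

$$
\mathbb E[sL]\ge(1-t)\,\mathbb E[rL\mathbf 1_{S^c}]+\sigma uc+td\ge(1-t)\,\mathbb E[rL_0]+td .
$$

Taking the supremum over $r$ and using $d>c$, we obtain

$$
\mathcal R_{\rm adv}(g)>(1-t)\,\mathcal R_{\rm adv}(g_0)+t\,\mathcal R_{\rm adv}(0).
$$

This contradicts the optimality of $g$. Hence $S$ is null, and outside $S$ a Bayes label has a top score.

**(c)** By calibration, applied to the distribution $q^*$, we have $q^*$-almost surely

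$$
p_kr^*_k\ge p_jr^*_j\quad\text{and}\quad p_kr^*_k>0.\tag{4}
$$

Let $T$ be the set of $x$ at which (4) holds and $p_k<p_j$. On $T$ we have $r^*_k>r^*_j$. At each $x\in T$, replace both of these weights by their average $(p_jr^*_j+p_kr^*_k)/(p_j+p_k)$.

By convexity, the new weight belongs to $\mathcal U_f$. It moves mass from $k$ to $j$, and $\ell_j\ge\ell_k$, so it is also a worst-case weight. Uniqueness forces $T$ to be null under $p$, and hence under $q^*$. Therefore $p_k=p_j$ holds $q^*$-almost surely. $\square$
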